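\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\orthant}[2]{\RR_+^{#1,(#2)}}
\newcommand{\psdcone}[2]{\cS_+^{#1,(#2)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\inter}{int}

\title{Lower bounds on the size of spectrahedral representations\\ of first and second derivative relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentiating the determinant of an $n\times n$ real symmetric matrix $k$ times along the identity gives a hyperbolic polynomial. Its hyperbolicity cone is the $k$th derivative relaxation of the positive semidefinite (PSD) cone. Saunderson described the first relaxation by a linear matrix inequality of size $\binom{n+1}{2}-1$, and deduced one of size $\binom n2-1$ for the second derivative relaxation of the orthant. We prove limits on improving these results, valid for all real symmetric linear matrix inequalities without auxiliary variables. Quadratic size is impossible after a second derivative: the second relaxation of the PSD cone needs size at least $\frac12\binom n3$. For the second relaxation of the orthant, the least size lies between $\frac23\binom n2-1$ and $\binom{n-1}{2}$. Finally, the first relaxation still needs size at least $\frac23\binom{n+1}{2}-1$ after restriction to any connected sparsity pattern, such as the tridiagonal one. For banded matrices whose bandwidth tends to infinity, however slowly, Saunderson's size is asymptotically optimal.
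\end{abstract}

\section{Introduction}

\subsection{Preliminaries}

\paragraph{Hyperbolicity cones and spectrahedra}
Let $p$ be a homogeneous polynomial on a real vector space $W$, and suppose $p(e)\neq0$. If $t\mapsto p(x-te)$ is real-rooted for each $x\in W$, then $p$ is called \emph{hyperbolic} with respect to $e$. The points $x$ for which no root is negative form the \emph{hyperbolicity cone} $\Lambda_+(p,e)$. G\r{a}rding~\cite{garding} proved that this cone is convex, and that it is unchanged when $e$ is replaced by any of its interior points.

Write $\cS^N$ for the real symmetric $N\times N$ matrices. A \emph{spectrahedral representation of size $N$} of a cone $K\subseteq W$ is a linear map $L:W\to\cS^N$ such that $K=\{x: L(x)\succeq0\}$. We write $\size(K)$ for the least such $N$. No auxiliary variables are allowed, and $L$ is not required to respect any symmetry of $K$.

\paragraph{Derivative relaxations}
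Let $e_j$ be the $j$th elementary symmetric polynomial, and let $E_j(X)$ be its value at the eigenvalues of $X\in\cS^n$. Up to a constant factor, $E_{n-k}$ is the $k$th derivative of the determinant along $I$. Likewise, $e_{n-k}$ is a multiple of the $k$th derivative of $x_1\cdots x_n$ along the all-ones vector $1_n$. The cones
\[
\psdcone nk=\Lambda_+(E_{n-k},I)\qquad\text{and}\qquad \orthant nk=\Lambda_+(e_{n-k},1_n)
\]
are the $k$th \emph{derivative relaxations}~\cite{renegar} of the PSD cone and of the orthant.

\paragraph{The cost of one derivative}
Saunderson~\cite[Theorems 1 and 2]{saunderson} proved that
\begin{equation}\label{eq:saunderson}
\psdcone n1=\{X\in\cS^n:\ \tr(YXY)\geq0\text{ for all $Y\in\cS^n$ with $\tr Y=0$}\},
\end{equation}
which is a representation of size $\binom{n+1}{2}-1$. He drew two consequences~\cite[Corollaries 1 and 2]{saunderson}. First, if $p$ is the determinant of a real symmetric $n\times n$ linear pencil that is positive definite at $e$, then the directional derivative $D_ep$ satisfies
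\begin{equation}\label{eq:cor1}
\size\Lambda_+(D_ep,e)\leq\binom{n+1}{2}-1 .
\end{equation}
Second, $\size(\orthant n2)\leq\binom n2-1$.

There are two natural ways to try to improve on this. The size of~\eqref{eq:saunderson} is about the dimension of the cone, and one might hope that the same is possible for higher derivatives. On the other hand, the cones in the two consequences can have dimension $O(n)$, so one might hope that they have representations of subquadratic size. We show that both hopes fail.

\subsection{Main results: cubic and quadratic lower bounds}

\begin{theorem}\label{thm:psd}
For $n\geq3$,
\[
\size(\psdcone n2)\geq\frac12\binom n3 .
\]
\end{theorem}

\begin{theorem}\label{thm:orthant}
For $n\geq3$,
\[
\frac23\binom n2-1\ \leq\ \size(\orthant n2)\ \leq\ \binom{n-1}{2}.
\]
\end{theorem}

The third result concerns~\eqref{eq:cor1}. For a graph $G$ on $n$ vertices, let $\cS(G)$ be the space of $X\in\cS^n$ such that $X_{ij}=0$ whenever $i,j$ are distinct and non-adjacent. Put
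\[
K_k(G)=\psdcone nk\cap\cS(G)\qquad\text{and}\qquad s_k(G)=\size(K_k(G)).
\]
The complete graph gives $\psdcone nk$, and the edgeless graph gives $\orthant nk$. If $p$ is the determinant restricted to $\cS(G)$, then $K_1(G)=\Lambda_+(D_Ip,I)$.

\begin{theorem}\label{thm:sparse}
Let $n\geq2$.
\begin{enumerate}
\item Suppose that $G$ has $n$ vertices and that its connected components have $n_1,\dots,n_c$ vertices. Put $D=\sum_i\binom{n_i+1}{2}$. Then
\[
\tfrac23D-1\ \leq\ s_1(G)\ \leq\ D-1 .
\]
\item For $1\leq b<n$, let $B_{n,b}$ be the graph on $\{1,\dots,n\}$ in which distinct $i,j$ are adjacent when $|i-j|\leq b$. Then
\[
s_1(B_{n,b})\geq\frac{b}{b+1}\cdot\frac{(n-b-1)^2}{2}.
\]
\end{enumerate}
\end{theorem}

The proofs are in Section~\ref{sec:proofs}. Some comments on the statements follow.
\begin{itemize}
\item The cone $\psdcone n2$ is a projection of a spectrahedral cone of size $O(n^2)$~\cite{sp}. By Theorem~\ref{thm:psd}, removing the auxiliary variables costs at least a factor of order $n$. We do not know whether the exponent three is sharp. Section~\ref{sec:consequences} gives lower bounds for all $2\leq k\leq n-2$.
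\item Theorem~\ref{thm:orthant} determines $\size(\orthant n2)$ to within a factor $3/2$. It gives the exact values $3$ for $n=4$ and $6$ for $n=5$. The upper bound is $n-2$ less than the one in~\cite{saunderson}.
\item When $G$ is a path, $p$ is the tridiagonal determinant, which has only $2n-1$ variables. Theorem~\ref{thm:sparse} shows that the quadratic growth in~\eqref{eq:cor1} is already necessary for this polynomial. Up to a constant factor, sparsity helps only by splitting the matrix into diagonal blocks.
\item The space $\cS(B_{n,b})$ has dimension at most $(b+1)n$. Letting $b\to\infty$ with $b=o(n)$ shows that the leading term $n^2/2$ in~\eqref{eq:cor1} is sharp as soon as the number of variables is allowed to grow faster than $n$.
\end{itemize}

\subsection{Related work}

Sanyal~\cite{sanyal} gave the following description of $\orthant n1$, which we use for our upper bounds.

\begin{proposition}[Sanyal]\label{prop:sanyal}
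Let the columns of $V$ be an orthonormal basis of $1_n^\perp$. Then $\det(V^T\diag(x)V)=e_{n-1}(x)/n$. Moreover, $x\in\orthant n1$ if and only if $\sum_ix_iy_i^2\geq0$ for all $y\in1_n^\perp$.
\end{proposition}

Br\"and\'en~\cite{branden} proved that every $\orthant nk$ is spectrahedral. Kummer~\cite{kummer-spectral} did the same for $\psdcone nk$, with size $O(n^{2k+2})$ for fixed $k$.

The simplest lower bound on size is the degree of the boundary. Kummer~\cite{kummer-size} showed that the Euclidean ball in $\RR^m$ needs size at least $m/2$. Li and Shu~\cite{lishu} recently showed that the exact value is $m$, for $m\geq2$, by counting the dimension of the set of extreme points of the polar body. For the cones considered here, these bounds do not exceed the dimension of the cone. They therefore give at most $O(n^2)$ for $\psdcone n2$, and at most $O(n)$ for $\orthant n2$ and for tridiagonal matrices. Raghavendra, Ryder, Srivastava, and Weitz~\cite{rrsw} proved exponential lower bounds by a counting argument. Their result concerns non-explicit perturbations of elementary symmetric polynomials, and not those polynomials themselves.

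The closest precedent for our method is~\cite{kummer-size}, from which we take the idea of applying the theorems of Cassels and Pfister to a polynomial kernel vector. Kummer uses it to bound the size of a pencil for a quadric. We use it to bound the ranks of individual coefficient matrices, for polynomials of high degree, and we add these bounds along a chain of faces. Compressing a pencil to a kernel is a familiar device in arguments about faces; see, e.g.,~\cite{grt}. The functions to which we apply the two theorems are Wronskians, up to square factors. Kummer, Plaumann, and Vinzant~\cite{kpv} related definite determinantal representations to sum-of-squares decompositions of Wronskians.

\section{Proofs of Theorems~\ref{thm:psd}, \ref{thm:orthant}, and~\ref{thm:sparse}}\label{sec:proofs}

The lower bounds share two steps. Deleting a vertex from $G$ reduces the size of a representation by the rank of the corresponding coefficient matrix (Section~\ref{sec:delete}). Two suitably chosen coefficient matrices cannot both have small rank (Section~\ref{sec:rank}).

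We begin with some standard facts. Put $d=n-k\geq1$. The polynomial
\[
E_d(X+tI)=\sum_{j=0}^d\binom{n-j}{d-j}E_j(X)\,t^{d-j}
\]
is real-rooted in $t$. It follows that
\begin{equation}\label{eq:ineq}
K_k(G)=\{X\in\cS(G):E_1(X)\geq0,\dots,E_d(X)\geq0\}.
\end{equation}
The interior of this cone in $\cS(G)$ is given by the strict inequalities, and $E_d$ vanishes on its boundary.

Let $K$ be a closed convex cone with an interior point $e$. Call a representation $L$ of $K$ \emph{strict} if $\{x:L(x)\succ0\}=\inter K$. Every representation of least size is strict. Indeed, $L(e)\pm\epsilon L(x)\succeq0$ for small $\epsilon$, so a kernel vector of $L(e)$ lies in the kernel of every $L(x)$ and could be removed. In the other direction, any linear map $L$ with $\{x:L(x)\succ0\}=\inter K$ represents $K$, as one sees by considering $x+\epsilon e$.

For a set $T$ of vertices, let $P_T\in\cS(G)$ be the diagonal matrix with ones in the positions in $T$ and zeros elsewhere. Write $P_i=P_{\{i\}}$. These matrices lie in $K_k(G)$, so $L(P_T)\succeq0$ for every representation $L$.

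\subsection{Deleting vertices}\label{sec:delete}

\begin{lemma}\label{lem:delete}
Let $G$ have $n$ vertices, and let $L$ be a strict representation of $K_k(G)$ of size $N$. If $T$ is a set of fewer than $n-k$ vertices, then
\[
N\geq\rank L(P_T)+s_k(G-T).
\]
\end{lemma}

\begin{proof}
First let $T=\{i\}$, so that $d=n-k\geq2$. For $X\in\cS(G-i)$, let $t\oplus X$ be the block diagonal matrix with $t$ in position $(i,i)$. Then
\begin{equation}\label{eq:expand}
E_j(t\oplus X)=E_j(X)+tE_{j-1}(X).
\end{equation}
We claim that $X\in\inter K_k(G-i)$ if and only if $t\oplus X\in\inter K_k(G)$ for all large $t$.

If $X$ is an interior point, then $E_0(X),\dots,E_{d-1}(X)$ are positive, and~\eqref{eq:expand} gives one implication. For the other, choose $t_0$ and $\epsilon>0$ with $t_0\oplus(X-\epsilon I)\in K_k(G)$. Since $P_i\in K_k(G)$, this remains true for all $t\geq t_0$. Letting $t\to\infty$ in~\eqref{eq:expand} gives $E_j(X-\epsilon I)\geq0$ for $j\leq d-1$. Hence $X-\epsilon I\in K_k(G-i)$, and $X$ is an interior point. This proves the claim.

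If $A\succeq0$ and $B$ is symmetric, a Schur complement shows that $tA+B\succ0$ for large $t$ exactly when the quadratic form $B$ is positive definite on $\ker A$. Apply this with $A=L(P_i)$ and $B=L(0\oplus X)$. By the claim, restricting the forms $L(0\oplus X)$ to $\ker L(P_i)$ gives a strict representation of $K_k(G-i)$.

For general $T$, delete its vertices one at a time. Since each $L(P_i)$ is positive semidefinite, the resulting representation of $K_k(G-T)$ acts on the space $\bigcap_{i\in T}\ker L(P_i)=\ker L(P_T)$.
\end{proof}

\subsection{Ranks and sums of squares}\label{sec:rank}

The \emph{length} of a non-zero element of a field is the least number of squares that add up to it. Multiplication by a non-zero square does not change the length. We need three classical results~\cite{cassels,pfister}. Proofs can be found in~\cite[Chapter IX, \S1 and Corollary 2.4; Chapter X, Corollary 1.9]{lam}.

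\begin{proposition}[Cassels, Pfister]\label{prop:cp}
Let $F$ be a field of characteristic zero.
\begin{enumerate}
\item If a polynomial $f\in F[x_1,\dots,x_a]$ is a sum of $r$ squares in $F(x_1,\dots,x_a)$, then $f(\xi)$ is a sum of $r$ squares in $F$ for every $\xi\in F^a$.
\item The element $z_1^2+\dots+z_m^2$ has length $m$ in $\RR(z_1,\dots,z_m)$.
\item If $M$ is a power of two, then a product of two sums of $M$ squares in $F$ is again a sum of $M$ squares.
\end{enumerate}
\end{proposition}

By the second item, a positive definite quadratic form in $m$ real variables has length $m$. Homogenizing shows that $\beta+z_1^2+\dots+z_m^2$ has length $m+1$ for every real $\beta>0$. The next lemma is a known consequence of the third item.

\begin{lemma}\label{lem:product}
If $f$ and $g$ are sums of $r\geq1$ and $s\geq1$ squares in $F$, respectively, then $fg$ is a sum of $r+s-1$ squares.
\end{lemma}

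\begin{proof}
We use induction on $r+s$ and assume $r\leq s$. Let $M$ be the least power of two with $M\geq r$, so that $M\leq2r-1$. If $s\leq M$, then $fg$ is a sum of $M\leq r+s-1$ squares. Otherwise write $g=g'+g''$, where $g'$ is a sum of $M$ squares and $g''$ is a sum of $s-M$ squares. Then $fg'$ is a sum of $M$ squares, and $fg''$ is a sum of $r+s-M-1$ squares by induction.
\end{proof}

For an integer $j\geq1$, let $\pi(j)$ be the largest power of two not exceeding $j$. Define the rational function
\[
\varphi_k(X)=\frac{E_{k-1}(X^{-1})}{E_k(X^{-1})}.
\]

\begin{proposition}\label{prop:rank}
Let $G$ have $n$ vertices, let $1\leq k<n$, and let $L$ be a strict representation of $K_k(G)$. Fix a vertex $o$ and a set $T$ of other vertices, and put
\[
r=\rank L(P_T),\qquad s=\rank L(P_o).
\]
Let $X(z)$ be a symmetric matrix over a rational function field $\RR(z)$ that has the sparsity pattern of $G-o$ and is positive definite at some real point. Suppose that $(D_{P_T}\varphi_k)(X(z))$ is non-zero and has length $m$ in $\RR(z)$. Then
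\begin{enumerate}
\item $r+s\geq m+1$;
\item if $m\geq2$, then $\max\{r,s\}\geq\pi(m-1)+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $d=n-k$. Matrices in $\cS(G-o)$ have order $n-1$, so on this space $\varphi_k=E_d/E_{d-1}$.

Let $X\in\cS(G-o)$ be positive definite, and consider the open ray of matrices $t\oplus X$ with $t>-\varphi_k(X)$. It contains the interior point $1\oplus X$ of $K_k(G)$. By~\eqref{eq:expand}, $E_d$ is positive on the ray and vanishes at its endpoint. So the ray lies in the interior of $K_k(G)$ and its endpoint lies on the boundary. Since $L$ is strict, the matrix
\[
M(X)=L(0\oplus X)-\varphi_k(X)L(P_o)
\]
is singular, while $M(X)+L(P_o)\succ0$.

The rational function $\det M$ vanishes on an open subset of $\cS(G-o)$, and hence identically. Choose a non-zero vector $v$ of real polynomials on $\cS(G-o)$ with $Mv=0$. Define
\[
\sigma_T=v^TL(P_T)v\qquad\text{and}\qquad\sigma_o=v^TL(P_o)v .
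\]
These are sums of $r$ and $s$ squares, respectively. At a positive definite $X$ with $v(X)\neq0$ we have $\sigma_o=v^T(M+L(P_o))v>0$. Thus $\sigma_o$ is not the zero polynomial.

Differentiate the identity $Mv=0$ in the direction $P_T$ and multiply on the left by $v^T$. The term containing the derivative of $v$ vanishes because $v^TM=0$. What remains is $\sigma_T=\sigma_o\,D_{P_T}\varphi_k$. In particular $r,s\geq1$, and
\[
\Delta:=E_{d-1}^2\,D_{P_T}\varphi_k=\left(\frac{E_{d-1}}{\sigma_o}\right)^2\sigma_T\,\sigma_o .
\]
Note that $\Delta=E_{d-1}D_{P_T}E_d-E_dD_{P_T}E_{d-1}$ is a polynomial.

Suppose that $\sigma_T\sigma_o$ is a sum of $\ell$ squares of rational functions. Then so is $\Delta$. By Proposition~\ref{prop:cp}(1) with $F=\RR(z)$, the element $\Delta(X(z))$ is a sum of $\ell$ squares in $\RR(z)$. Since $X(z)$ is positive definite somewhere, $E_{d-1}(X(z))\neq0$. So $\Delta(X(z))$ has length $m$, and $\ell\geq m$.

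By Lemma~\ref{lem:product} we may take $\ell=r+s-1$, which proves the first item. If $r,s\leq\pi(m-1)$, then by Proposition~\ref{prop:cp}(3) we could take $\ell=\pi(m-1)<m$. This proves the second item.
\end{proof}

To add up the bounds from the second item, we use the inequality
\begin{equation}\label{eq:sum}
\sum_{j=1}^t\bigl(\pi(j)+1\bigr)\geq\frac{t(t+5)}{3}\qquad(t=0,1,2,\dots).
\end{equation}
Equality holds when $t=2^a-1$, because then $\sum_{j\leq t}\pi(j)=(4^a-1)/3=t(t+2)/3$. Between consecutive values of this form the left side is affine and the right side is convex, so~\eqref{eq:sum} holds for all $t$.

\subsection{Lower bounds for the second derivative}

\begin{lemma}\label{lem:second}
Let $G$ be complete or edgeless on $n\geq4$ vertices, let $o,o'$ be distinct vertices, and let $T=\{o'\}$. Then Proposition~\ref{prop:rank} applies with $k=2$ and $m=\dim\cS(G-o-o')$.
\end{lemma}

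\begin{proof}
Let $Z$ be the generic matrix in $\cS(G-o-o')$, whose $m$ free entries are indeterminates. For both kinds of graph, $Z^{-1}$ has the same sparsity pattern as $Z$. With $t$ in position $(o',o')$, we have
\[
\varphi_2(t\oplus Z^{-1})=\frac{1+tE_1(Z)}{E_1(Z)+tE_2(Z)}.
\]
Take $X(z)=1\oplus Z^{-1}$, which is positive definite at $Z=I$. Differentiating at $t=1$ gives
\[
(D_{P_T}\varphi_2)(X(z))=\frac{E_1(Z)^2-E_2(Z)}{(E_1(Z)+E_2(Z))^2}.
\]
The numerator equals $\frac12\left((\tr Z)^2+\tr(Z^2)\right)$. This is a positive definite quadratic form in $m$ variables, so it has length $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psd}]
The cone $\psdcone32$ is a half-space and has size one. For $n\geq4$, let $L$ be a representation of $\psdcone n2$ of least size. Apply Lemma~\ref{lem:second} and Proposition~\ref{prop:rank}(1) with $m=\binom{n-1}{2}$. They show that some $L(P_i)$ has rank at least $\frac12\binom{n-1}{2}$. By Lemma~\ref{lem:delete} and induction,
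\[
\size(\psdcone n2)\geq\frac12\binom{n-1}{2}+\frac12\binom{n-1}{3}=\frac12\binom n3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:orthant}]
Again the size is one for $n=3$. For $n\geq4$, apply Lemma~\ref{lem:second} and Proposition~\ref{prop:rank}(2), with $m=n-2$, to a representation of least size. Lemma~\ref{lem:delete} then gives
\[
\size(\orthant n2)\geq\pi(n-3)+1+\size(\orthant{n-1}{2}).
\]
By~\eqref{eq:sum}, we conclude that $\size(\orthant n2)\geq1+\frac13(n-3)(n+2)=\frac23\binom n2-1$.
\end{proof}

\subsection{Lower bounds for the first derivative}

Since $\varphi_1(X)=1/\tr(X^{-1})$, we have
\begin{equation}\label{eq:first}
D_{P_T}\varphi_1(X)=\frac{\tr(X^{-1}P_TX^{-1})}{\tr(X^{-1})^2}.
\end{equation}
The numerator is the sum of the squares of the entries in the columns of $X^{-1}$ indexed by $T$. The next lemma shows that these columns can contain many independent entries even when $X$ is sparse.

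\begin{lemma}\label{lem:first}
Let $u>b\geq1$, and let $1,\dots,u$ be vertices of $G-o$. Suppose that for each $i$ with $b<i\leq u$ there is a $b$-element set $C_i\subseteq\{1,\dots,i-1\}$ such that $C_i\cup\{i\}$ is a clique. Then Proposition~\ref{prop:rank} applies with $k=1$, $T=\{1,\dots,b\}$, and $m=b(u-b)+1$.
\end{lemma}

\begin{proof}
Let $Z$ be the $u\times b$ matrix whose first $b$ rows form the identity and whose other entries are independent indeterminates $z_{ij}$. Any $b$ rows of $Z$ are linearly independent over $\RR(z)$. So for $i>b$ there is a vector $w_i\in\RR(z)^u$, supported on $C_i\cup\{i\}$, that has $i$th entry one and satisfies $w_i^TZ=0$. For $i\leq b$, let $w_i$ be the $i$th coordinate vector.

The matrix $X'=\sum_{i=1}^uw_iw_i^T$ respects the sparsity pattern, because each $w_i$ is supported on a clique. The $w_i$ are the columns of a triangular matrix with unit diagonal, so $X'$ is positive definite at every real point where they are defined. Moreover,
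\[
X'Z=\sum_{i\leq b}w_iw_i^TZ=\begin{bmatrix}I_b\\0\end{bmatrix}.
\]
Thus $Z$ consists of the first $b$ columns of the inverse of $X'$.

Let $X(z)=X'\oplus I$, with an identity block on any remaining vertices of $G-o$. At $X(z)$, the numerator in~\eqref{eq:first} is $b+\sum z_{ij}^2$, which has length $b(u-b)+1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sparse}(1)]
Removing edges restricts the cone to a subspace, so it cannot increase $s_1$. We may therefore replace each component by a spanning tree. Define $f(1)=1$ and
\[
f(a)=2+\sum_{j=1}^{a-2}\bigl(\pi(j)+1\bigr)\qquad(a\geq2).
\]
By~\eqref{eq:sum}, $f(a)\geq\frac23\binom{a+1}{2}$ for all $a\geq1$. It suffices to prove that $s_1(G)\geq\sum_if(n_i)-1$ for every forest $G$, which we do by induction on $n$. For $n=2$ both sides equal one. Let $n\geq3$, and let $L$ be a representation of least size.

If every component has at most two vertices, the claim is that $s_1(G)\geq n-1$. We have $L(P_i)\neq0$ for every $i$, because $-P_i\notin K_1(G)$. So the claim follows from Lemma~\ref{lem:delete} and induction.

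Otherwise, say $n_1\geq3$, and let $o,o'$ be distinct leaves of the first component. Removing $o$ from this component leaves a tree on $u=n_1-1$ vertices. Number them so that $o'$ comes first and every later vertex has an earlier neighbor. Lemma~\ref{lem:first} applies with $b=1$ and $m=n_1-1\geq2$. By Proposition~\ref{prop:rank}(2), one of $L(P_o)$ and $L(P_{o'})$ has rank at least
\[
\pi(n_1-2)+1=f(n_1)-f(n_1-1).
\]
Deleting that leaf from $G$ gives a forest with components of orders $n_1-1,n_2,\dots,n_c$. Lemma~\ref{lem:delete} and induction complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(2)]
Fix $b$. Put $g(n)=s_1(B_{n,b})$ for $n\geq2$, where $B_{n,b}$ is complete if $n\leq b+1$. Consider the convex differentiable function
\[
\psi(t)=\frac{b}{2(b+1)}\max\{t-b-1,0\}^2 .
\]
We show by induction that $g(n)\geq\psi(n)$. This is trivial for $n\leq b+1$.

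For $n\geq b+2$, take a representation of least size. Lemma~\ref{lem:first} applies with $o=n$, $u=n-1$, and $C_i=\{i-b,\dots,i-1\}$. The ranks in Proposition~\ref{prop:rank} therefore satisfy
\[
r+s\geq b(n-b-1)=(b+1)\psi'(n).
\]
Hence $r\geq b\psi'(n)$ or $s\geq\psi'(n)$. In the first case delete $T=\{1,\dots,b\}$, and in the second delete the vertex $n$. Lemma~\ref{lem:delete} and induction give
\[
g(n)\geq\psi(n-b)+b\psi'(n)\qquad\text{or}\qquad g(n)\geq\psi(n-1)+\psi'(n).
\]
By convexity, each right-hand side is at least $\psi(n)$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sparse}(1)]
This is a direct adaptation of~\eqref{eq:saunderson}. Let $\mathcal A$ be the space of symmetric matrices of trace zero that are block diagonal with respect to the components of $G$. It has dimension $D-1$. It suffices to show that $X\in\cS(G)$ lies in $K_1(G)$ exactly when the quadratic form $Y\mapsto\tr(YXY)$ is non-negative on $\mathcal A$.

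Necessity follows from~\eqref{eq:saunderson}. For sufficiency, write $X=Q\diag(x)Q^T$ with $Q$ orthogonal and block diagonal. If $y\in1_n^\perp$, then $Q\diag(y)Q^T\in\mathcal A$, and so $\sum_ix_iy_i^2\geq0$. By Proposition~\ref{prop:sanyal}, $x\in\orthant n1$. Hence $X\in\psdcone n1$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:orthant}]
We keep one coordinate apart and apply Proposition~\ref{prop:sanyal} to the rest. Put $u=n-1$, and write points of $\RR^n$ as $(t,x)$ with $x\in\RR^u$. Let $S(x)=V^T\diag(x)V\in\cS^{u-1}$, where the columns of $V$ are an orthonormal basis of $1_u^\perp$. Then $\det S(x)=e_{u-1}(x)/u$. Differentiating along $1_u$ gives $E_{u-2}(S(x))=2e_{u-2}(x)/u$.

The linear map $\Phi(t,x)=(t/2)\oplus S(x)$ into $\cS^u$ therefore satisfies
\[
E_{u-1}(\Phi(t,x))=\frac{e_{u-1}(x)+te_{u-2}(x)}{u}=\frac{e_{n-2}(t,x)}{u}.
\]
Since $\Phi(1_n)\succ0$, G\r{a}rding's theorem gives $\psdcone u1=\Lambda_+(E_{u-1},\Phi(1_n))$. It follows that $\orthant n2=\Phi^{-1}(\psdcone u1)$. The values of $\Phi$ are block diagonal, with blocks of orders $1$ and $n-2$. By the upper bound just proved,
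\[
\size(\orthant n2)\leq1+\binom{n-1}{2}-1=\binom{n-1}{2}.\qedhere
\]
\end{proof}

\section{Discussion}

\subsection{Consequences of the main results}\label{sec:consequences}

The bounds for the second derivative give bounds for higher derivatives.

\begin{corollary}\label{cor:higher}
If $2\leq k\leq n-2$, then
\[
\size(\psdcone nk)\geq\frac{n^2(n-k)}{30}\qquad\text{and}\qquad\size(\orthant nk)\geq\frac{n(n-k)}{5}.
\]
\end{corollary}

\begin{proof}
Put $d=n-k$. Let $N(n,k)$ denote the least size for either one of the two families. By~\eqref{eq:ineq}, setting $k-2$ rows and columns to zero gives the second derivative relaxation in the same family, with $n$ replaced by $d+2$. Thus
\begin{equation}\label{eq:a}
N(n,k)\geq N(d+2,2).
\end{equation}

Next, $P_T$ is an interior point when $|T|=d$. So if $L$ has least size, then $L(P_T)$ has full rank, and some $L(P_i)$ has rank at least $N(n,k)/d$. Lemma~\ref{lem:delete} gives $N(n,k)/d\geq N(n-1,k)/(d-1)$. Iterating, we obtain
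\begin{equation}\label{eq:b}
N(n,k)\geq\frac d2\,N(k+2,k).
\end{equation}
The cone on the right is defined by $\tr X\geq\sqrt{\tr(X^2)}$. Its slice $\tr X=1$ is a Euclidean ball, of dimension $\binom{k+3}{2}-1$ in the PSD case and $k+1$ in the orthant case. By~\cite[Theorem 1.3]{lishu}, $N(k+2,k)$ is at least this dimension.

Write $\nu=N(n,k)/d$. In the PSD case, \eqref{eq:a} and Theorem~\ref{thm:psd} give $\nu\geq d^2/12$, while~\eqref{eq:b} gives $\nu\geq k^2/4$. Hence $n^2\leq(\sqrt{12}+2)^2\nu\leq30\nu$. In the orthant case, \eqref{eq:a} and Theorem~\ref{thm:orthant} give $\nu\geq d/3$, while~\eqref{eq:b} gives $\nu\geq k/2$. Hence $n\leq5\nu$.
\end{proof}

So a sequence of cones $\psdcone nk$ with $k\geq2$ can have representations of size $O(n^2)$ only if the degree $n-k$ stays bounded.

Theorem~\ref{thm:psd} also has an algebraic form. The determinant of the pencil in~\eqref{eq:saunderson} is $E_{n-1}$ times a multiplier of degree $\binom n2$~\cite[Theorem 3]{saunderson}. Any corresponding multiplier for $E_{n-2}$ has at least cubic degree.

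\begin{corollary}
Let $n\geq3$. Suppose that $qE_{n-2}=\det L$ for a real symmetric linear pencil $L$ on $\cS^n$ with $L(I)\succ0$, and that $\Lambda_+(q,I)\supseteq\psdcone n2$. Then $\deg q\geq\frac12\binom n3-n+2$.
\end{corollary}

\begin{proof}
The pencil has size $\deg q+n-2$, and it represents $\Lambda_+(q,I)\cap\psdcone n2=\psdcone n2$.
\end{proof}

A complex Hermitian pencil of size $N$ gives a real symmetric one of size $2N$ for the same cone. Our lower bounds on size therefore hold for Hermitian pencils after division by two.

\subsection{Questions}

\paragraph{Exact sizes}
The gap in Theorem~\ref{thm:orthant} arises because Proposition~\ref{prop:rank} lets two coefficient matrices share the required rank. The first undecided case is $n=6$, where the least size is $9$ or $10$.

\begin{question}
Is $\size(\orthant n2)=\binom{n-1}{2}$ for all $n\geq3$?
\end{question}

\paragraph{Rates of growth}
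Our arguments delete at most $n$ vertices. The gain at each step comes from a quadratic polynomial, and is at most the dimension of the cone. They therefore do not give more than a cubic bound for $\psdcone nk$.

\begin{question}
Is $\size(\psdcone n2)=O(n^3)$? For fixed $k$, does the exponent of $n$ in $\size(\psdcone nk)$ grow without bound as $k$ increases?
\end{question}

In three variables, the Helton--Vinnikov theorem~\cite{hv} replaces the right side of~\eqref{eq:cor1} by $n-1$. Theorem~\ref{thm:sparse} shows that $2n-1$ variables are enough to force quadratic size.

\begin{question}
Is quadratic growth in~\eqref{eq:cor1} necessary for some fixed number of variables?
\end{question}

\begin{thebibliography}{RRSW19}

\bibitem[Br\"a14]{branden}
P.~Br\"and\'en. Hyperbolicity cones of elementary symmetric polynomials are spectrahedral. \emph{Optim. Lett.} 8, 2014.

\bibitem[Cas64]{cassels}
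J.~W.~S. Cassels. On the representation of rational functions as sums of squares. \emph{Acta Arith.} 9, 1964.

\bibitem[G\r{a}r59]{garding}
L.~G\r{a}rding. An inequality for hyperbolic polynomials. \emph{J. Math. Mech.} 8, 1959.

\bibitem[GRT13]{grt}
J.~Gouveia, R.~Z. Robinson, and R.~R. Thomas. Polytopes of minimum positive semidefinite rank. \emph{Discrete Comput. Geom.} 50, 2013.

\bibitem[HV07]{hv}
J.~W. Helton and V.~Vinnikov. Linear matrix inequality representation of sets. \emph{Comm. Pure Appl. Math.} 60, 2007.

\bibitem[KPV15]{kpv}
M.~Kummer, D.~Plaumann, and C.~Vinzant. Hyperbolic polynomials, interlacers, and sums of squares. \emph{Math. Program.} 153, 2015.

\bibitem[Kum16]{kummer-size}
M.~Kummer. Two results on the size of spectrahedral descriptions. \emph{SIAM J. Optim.} 26, 2016. arXiv:1506.07699.

\bibitem[Kum21]{kummer-spectral}
M.~Kummer. Spectral linear matrix inequalities. \emph{Adv. Math.} 384, 2021. arXiv:2008.13452.

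\bibitem[Lam05]{lam}
T.~Y. Lam. \emph{Introduction to Quadratic Forms over Fields}. Graduate Studies in Mathematics 67, American Mathematical Society, 2005.

\bibitem[LS26]{lishu}
G.~Li and K.~Shu. Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089, 2026.

\bibitem[Pfi65]{pfister}
A.~Pfister. Zur Darstellung von $-1$ als Summe von Quadraten in einem K\"orper. \emph{J. London Math. Soc.} 40, 1965.

\bibitem[Ren06]{renegar}
J.~Renegar. Hyperbolic programs, and their derivative relaxations. \emph{Found. Comput. Math.} 6, 2006.

\bibitem[RRSW19]{rrsw}
P.~Raghavendra, N.~Ryder, N.~Srivastava, and B.~Weitz. Exponential lower bounds on spectrahedral representations of hyperbolicity cones. In \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2019.

\bibitem[San13]{sanyal}
R.~Sanyal. On the derivative cones of polyhedral cones. \emph{Adv. Geom.} 13, 2013. arXiv:1105.2924.

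\bibitem[Sau18]{saunderson}
J.~Saunderson. A spectrahedral representation of the first derivative relaxation of the positive semidefinite cone. \emph{Optim. Lett.} 12, 2018. arXiv:1707.09150.

\bibitem[SP15]{sp}
J.~Saunderson and P.~A. Parrilo. Polynomial-sized semidefinite representations of derivative relaxations of spectrahedral cones. \emph{Math. Program.} 153, 2015. arXiv:1208.1443.

\end{thebibliography}

\end{document}
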